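# Constrained Logit Pricing at the Optimal Rate, with Error Bounds Independent of the Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the static pricing problem of network revenue management under the multinomial logit (MNL) model, with resource constraints and arbitrary linear constraints on prices. Shao, Mai and Cheng divide each of the $n$ price ranges into $K$ segments and obtain additive errors of order $1/K$, with constants that can be exponential in the widths of the ranges. We give a discretization whose relative error, in revenue and in every resource, is at most $4/(K^2-2)$, whatever the data. Up to a polynomial factor it has $(10K)^s$ convex cells, where $s\le n$ counts the products that make the price constraints non-convex. Accuracy $\epsilon$ is therefore reached in time $(50/\sqrt\epsilon)^s$ times a polynomial. We prove that the exponent of $\epsilon$ is optimal. We also determine the best ratio attainable in polynomial time, unless P = NP, as a function of the widths of the price ranges.

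## 1. Introduction

A seller in revenue management must ration shared resources among products while obeying business rules such as price ladders, bundle limits and bounds on price changes. Under MNL demand, resource constraints are linear in the purchasing probabilities, whereas business rules are linear in the prices. When both are present, neither set of variables makes the problem convex in general.

Shao, Mai and Cheng (2025) treat this problem by piece-wise linear approximation. Their mixed-integer program selects one of the $K^n$ boxes of a uniform grid. Their main result (Theorem 2 there) says that its solution loses at most $2\omega/K$ in revenue and violates the resource constraints by at most $2\eta/K$. The constants $\omega$ and $\eta$ depend on the instance. When utilities range over intervals of length $w$, the revenue bound can be vacuous until $K>we^w$.

In this paper we remove the dependence on the instance, double the order of convergence, and show that the resulting rate is optimal. We make four contributions.

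1. **Instance-Independent Approximation Errors:** We construct polynomially many families of at most $(10K)^s$ cells, each of which gives a convex problem. The best solution satisfies the price constraints exactly. Its revenue and resource consumption are within a factor $(K^2+2)/(K^2-2)$ of the optimum and of the capacities (Theorem 1).

2. **Running Time:** We obtain a $(1+\epsilon)$-approximation in $(50/\sqrt\epsilon)^s$ times a polynomial number of bit operations (Theorem 2). The case $s=0$ contains the MNL problems that Pham and Mai (2026a) solve in polynomial time.

3. **Optimality of the Rate:** If the price constraints are accessed through a separation oracle, at least $\frac13(160\sqrt\epsilon)^{-s}$ queries are needed. If they are listed explicitly, the exponent is optimal under the strong exponential time hypothesis (Theorem 3).

4. **The Polynomial-Time Threshold:** For arbitrary $s$, we find an explicit ratio $\rho(w)$ that can be approached in polynomial time and is NP-hard to beat (Theorem 4). In particular, general linear price constraints admit no polynomial-time approximation scheme unless P = NP. Pham and Mai (2026a, Remark 2) left this case open.

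**Paper Outline:** Section 2 discusses earlier work, and Section 3 states the problem. Section 4 develops the discretization and its guarantees. Section 5 gives the lower bounds and the threshold, and Section 6 concludes. All proofs are in the appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$. Vectors and matrices are in boldface, $\mathbf B_i$ is row $i$ of $\mathbf B$, and $\|\cdot\|$ is the Euclidean norm. The *chord* of a function on an interval is the affine function that agrees with it at the endpoints.

## 2. Literature Review

MNL revenue is not concave in prices (Hanson and Martin 1996). Passing to market shares gives convex formulations that accommodate capacities and price bounds (Keller, Levi and Perakis 2014). Pham and Mai (2026a) take the preference weights as variables. They obtain a polynomial-time method for price constraints with nonnegative coefficients, and for pairwise rules when all price sensitivities are equal. We use their change of variables for the products that we do not discretize.

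For nested logit, Pham and Mai (2026b) give an exact reformulation, again for nonnegative rows and equal-sensitivity pairwise rules. Pham and Mai (2026c) apply piece-wise linear approximation to generalized nested logit. Zhu, He and Tawarmalani (2026) prove NP-hardness with two customer segments and discrete prices. For MNL with resource constraints and price constraints of arbitrary sign, we know of no guarantee stronger than that of Shao et al. (2025).

That chords have second-order error is classical. Vavasis (1992) uses this for indefinite quadratic programs and grids only the non-convex directions, as we do. Magnanti and Stratila (2012) give multiplicative piece-wise linear approximations whose size depends on the ranges of the variables. On a uniform price grid, such arguments give a relative error of order $(w/K)^2$, which still depends on the instance. Counts of the form $2^{O(n)}\epsilon^{-(n-1)/2}$ also arise in coverings of convex bodies (Arya, da Fonseca and Mount 2023). Our construction combines a version of the reverse Young inequality (Kittaneh and Manasrah 2011) with proportional fairness (Kelly 1997).

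Our lower bounds adapt known techniques. Knauer, König and Werner (2013) encode discrete choices by points in convex position to prove hardness of norm maximization, and the grouping of Boolean variables is as in Pătraşcu and Williams (2010). Reductions from two-prover games to continuous optimization go back to Feige and Lovász (1992) and Bellare and Rogaway (1995). Imposing label consistency by linear equations follows Guruswami et al. (2016).

## 3. Problem Formulation

There are $n$ products and $m$ resources. For $b_j>0$, put
$$g_j(r)=e^{(a_j-r)/b_j},\qquad f_j(r)=r\,g_j(r),$$
$$Z(\mathbf r)=1+\sum_j g_j(r_j),\qquad U(\mathbf r)=\sum_j f_j(r_j).$$
Product $j$ is bought with probability $P_j(\mathbf r)=g_j(r_j)/Z(\mathbf r)$, and the expected revenue is $F=U/Z$. Let
$$\mathcal P=\{\mathbf r:\ \mathbf l\le\mathbf r\le\mathbf u,\ \mathbf{Br}\le\mathbf d\}.$$
The static pricing problem is
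$$\textbf{[SP]}\qquad F^*=\max\{F(\mathbf r):\ \mathbf r\in\mathcal P,\ \mathbf{AP}(\mathbf r)\le\mathbf c\}.$$
Here $\mathbf l\ge\mathbf0$, $\mathbf A\ge\mathbf0$, $\mathbf c>\mathbf0$, and $\mathbf B$ is arbitrary. We assume that [SP] is feasible and denote an optimal solution by $\mathbf r^*$.

The data are rational, with encoding length $L$. Let $W$ be the least positive integer such that $|a_j-r|/b_j\le W$ for all $j$ and all $r\in[l_j,u_j]$. Writing down the weights $g_j$ takes order $W$ bits, so *polynomial* will mean polynomial in $L$ and $W$.

**Definition 1.** For $\alpha\ge1$, a price vector $\mathbf r$ is *$\alpha$-approximate* if
$$\mathbf r\in\mathcal P,\qquad \mathbf{AP}(\mathbf r)\le\alpha\mathbf c,\qquad F(\mathbf r)\ge F^*/\alpha.$$

As in Shao et al. (2025), the price constraints hold exactly and the resource constraints hold approximately.

**Definition 2.** A set $S\subseteq[n]$ is *admissible* if every row $\mathbf B_i$ is of one of two types:

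- **(R1)** $B_{ij}\ge0$ for all $j\notin S$.
- **(R2)** $B_{ij}=0$ for all $j\in S$, exactly one entry is negative, and $\sum_jB_{ij}b_j\le0$.

The columns of $\mathbf B$ that contain a negative entry always form an admissible set. Bundle caps are of type (R1) for every $S$. A ladder rule $r_j\le r_k+d$ with $j,k\notin S$ is of type (R2) whenever $b_j\le b_k$. We fix an admissible set $S$, given with the input, and write $s=|S|$.

## 4. Constrained Static Pricing

We discretize only the prices in $S$. Until Theorem 2 we assume $\mathbf l\ne\mathbf0$, so that $U$ is bounded away from zero. Fix an integer $K\ge2$ and put $\theta=1/K^2$.

### 4.1. Piece-wise Linear Approximation

The first lemma shows that breakpoints should be equally spaced in the square root of the function being approximated.

**Lemma 1.** *Let $h$ be positive, convex and log-concave on $[p,q]$, with chord $\widehat h$. Then on $[p,q]$,*
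$$0\le\widehat h-h\le\big(\sqrt{h(p)}-\sqrt{h(q)}\big)^2.$$

Next we divide the permitted error among the products in a way that suits all resources at once. Let
$$\mathcal Q=\Big\{\mathbf y\in\mathbb R_+^S:\ \sum_{j\in S}y_j\le1,\ \ \sum_{j\in S}A_{ij}y_j\le c_i\ \ \forall i\in[m]\Big\}.$$

**Lemma 2.** *One can compute in polynomial time a positive rational $\mathbf x\in\mathcal Q$ such that $\sum_{j\in S}y_j/x_j\le2s$ for all $\mathbf y\in\mathcal Q$.*

The weight of product $j$ will have error proportional to $x_j$. Since $\mathbf x\in\mathcal Q$, these errors are small for every resource. The inequality in Lemma 2 keeps the number of cells small.

A *scale* is a pair $(z,\nu)$ of integer powers of two with
$$1\le z\le2(1+ne^W),\qquad e^{-W}\max_jl_j\le\nu\le2ne^W\max_ju_j.$$
It serves as an estimate of $(Z,U)$. There are $O((L+W)^2)$ scales.

Since $f_j''(r)=(r-2b_j)g_j(r)/b_j^2$, the function $f_j$ is concave on the first and convex on the second of the intervals
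$$J_j^-=[l_j,u_j]\cap[0,2b_j],\qquad J_j^+=[l_j,u_j]\cap[2b_j,\infty).$$
Given a scale and $j\in S$, define on these two intervals
$$h_j^-=\frac{g_j}{zx_j},\qquad h_j^+=\frac{g_j}{zx_j}+\frac{s f_j}{\nu}.$$
Each function is positive, strictly decreasing and convex on its interval. Each is also log-concave, being a positive affine function times an exponential.

For a sign $\sigma$ with $J_j^\sigma\neq\emptyset$ and an integer $k\ge0$, let $p_{jk}^\sigma$ be the point of $J_j^\sigma$ at which $K\sqrt{h_j^\sigma}$ is closest to $k$. Put $I_{jk}^\sigma=[p_{j,k+1}^\sigma,\,p_{jk}^\sigma]$. The function $K\sqrt{h_j^\sigma}$ varies by at most one on this segment. The segment contains every $r\in J_j^\sigma$ with $\lfloor K\sqrt{h_j^\sigma(r)}\rfloor=k$.

A *cell* $C$ consists of a scale and one segment $I_j=I_{jk_j}^{\sigma_j}$ for each $j\in S$, subject to
$$\sum_{j\in S}k_j^2\le3sK^2.\tag{1}$$
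A single product may use order $K\sqrt s$ segments, but (1) excludes most combinations.

**Lemma 3.** *Each scale has at most $(10K)^s$ cells. For every $\mathbf r$ feasible to [SP], some cell satisfies $r_j\in I_j$ for all $j\in S$, together with*
$$z/2<Z(\mathbf r)\le z,\qquad \nu/2<U(\mathbf r)\le\nu.$$

Given a cell, let $\widehat g_j$ be the chord of $g_j$ on $I_j$ for $j\in S$. Let $\widehat f_j$ be the chord of $f_j$ on $I_j$ for $j\in S$ with $\sigma_j=+$. In all other cases put $\widehat g_j=g_j$ and $\widehat f_j=f_j$. With $\widehat Z=1+\sum_j\widehat g_j$ and $\widehat U=\sum_j\widehat f_j$, the approximate problem is
$$\begin{aligned}
\textbf{[ASP}(C)\textbf{]}\qquad\max_{\mathbf r}\quad&\widehat F(\mathbf r)=\widehat U(\mathbf r)/\widehat Z(\mathbf r)\\
\text{subject to}\quad&\textstyle\sum_jA_{ij}\widehat g_j(r_j)\le c_i\big(\widehat Z(\mathbf r)+\theta z\big)\quad\forall i\in[m],\\
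&\widehat Z(\mathbf r)\ge z/2,\qquad\widehat U(\mathbf r)\ge\nu/2,\\
&\mathbf r\in\mathcal P,\qquad r_j\in I_j\quad\forall j\in S.
\end{aligned}$$

### 4.2. Solving the Approximate Problem

We work in *mixed variables*: the price $r_j$ for $j\in S$, and the weight $y_j=g_j(r_j)$ for $j\notin S$.

**Proposition 1.** *For every cell and every $\delta\ge0$, the constraints of [ASP(C)] together with $\widehat U\ge\delta\widehat Z$ can be written as convex inequalities in the mixed variables.*

As in Shao et al. (2025), we then use the transform of Dinkelbach (1967) and bisect on $\delta$.

> **Algorithm 1.**
> 1. Compute $\mathbf x$ as in Lemma 2.
> 2. For each cell, bisect on $\delta\in[0,\max_ju_j]$, testing the system of Proposition 1 at each step.
> 3. Return the prices found for the largest accepted $\delta$.

Section A.8 specifies the numerical tolerances and the final rounding.

### 4.3. Approximation Errors

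**Lemma 4.** *Fix a cell, and let $\mathbf r\in[\mathbf l,\mathbf u]$ satisfy $r_j\in I_j$ for all $j\in S$. Then, at $\mathbf r$ and for every $i\in[m]$,*
$$0\le\widehat Z-Z\le\theta z,\qquad0\le\widehat U-U\le\theta\nu,\qquad0\le\sum_jA_{ij}(\widehat g_j-g_j)\le\theta zc_i.$$

We can now state the main result.

**Theorem 1.** *Let $K\ge2$ and $\mathbf l\neq\mathbf0$. There are $O((L+W)^2)\,(10K)^s$ cells, and [ASP(C)] is feasible for at least one of them. If $\widehat{\mathbf r}$ attains the largest objective value over all cells, then $\widehat{\mathbf r}\in\mathcal P$ and*
$$F(\widehat{\mathbf r})\ge\frac{K^2-2}{K^2+2}\,F^*,\qquad\mathbf{AP}(\widehat{\mathbf r})\le\frac{K^2+2}{K^2-2}\,\mathbf c.$$

To compare this with Shao et al. (2025), take $a_j=b_j=l_j=1$, $u_j=1+w$ and $n\ge e^w$. Their constant satisfies $\omega\ge w(2+w)e^w/2$, while $F^*\le1+w$. Their bound on the loss is therefore at least $we^wF^*/K$, and ours is below $4F^*/K^2$. They measure infeasibility by $Z\cdot(\mathbf A_i\mathbf P-c_i)$. For $\widehat{\mathbf r}$ this is at most $4c_iZ/(K^2-2)$, so the order improves in their measure as well.

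The next result accounts for finite precision and allows $\mathbf l=\mathbf0$. A *row oracle* receives a rational $\mathbf r$ and returns a row of type (R1) that maximizes $\mathbf B_i\mathbf r-d_i$ among such rows. When these rows are given by an oracle, $L$ counts only the longest of them.

**Theorem 2.** *For every feasible instance and every rational $\epsilon\in(0,1]$, a rational $(1+\epsilon)$-approximate solution can be computed deterministically in time*
$$\big(50/\sqrt\epsilon\big)^{s}\cdot\mathrm{poly}\big(L,W,\log(1/\epsilon)\big).$$
*The same holds when the rows of type (R1) are given by a row oracle.*

The multiplicative form of the guarantee is convenient in the deterministic approximation of dynamic pricing, which is [SP] with rescaled capacities. There one can offer $\alpha$-approximate prices for a fraction $1/\alpha$ of the horizon and close sales for the rest. This meets the capacities exactly and earns at least $\alpha^{-2}$ times the optimal value of that approximation.

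## 5. Limits of Approximation

### 5.1. Optimality of the Rate

The strong exponential time hypothesis (SETH; Impagliazzo and Paturi 2001) asserts that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $2^{(1-\gamma)N}\mathrm{poly}(N)$.

**Theorem 3.** *The following statements hold even without resource constraints.*

*(i) Let $s\ge1$ and let $\epsilon\in(0,160^{-2}]$ be rational. Consider any randomized algorithm that accesses the rows through a row oracle and returns a $(1+\epsilon)$-approximate solution with probability at least $2/3$. It makes at least $\frac13(160\sqrt\epsilon)^{-s}$ queries in expectation on some instance with $n=s+1$, an admissible set of size $s$, and $L,W\le\mathrm{poly}(s,\log(1/\epsilon))$.*

*(ii) Assume SETH. For any $\gamma\in(0,1/2)$, constant $\kappa\ge1$ and function $\Gamma$, no deterministic algorithm finds $(1+\epsilon)$-approximate solutions of all explicitly given feasible instances in time*
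$$\Gamma(n)\,\epsilon^{-(1/2-\gamma)n}(L+W)^\kappa.$$

Part (i) matches Theorem 2 up to a factor $2^{O(s)}\mathrm{poly}(\log(1/\epsilon))$.

### 5.2. The Polynomial-Time Threshold

For $w>0$, define
$$\rho(w)=\max_{0\le t\le1}\,(1-t+te^{-w})e^{tw}=\frac{1-e^{-w}}{w}\exp\Big(\frac{w}{1-e^{-w}}-1\Big).$$
This is the ratio of Specht (1960) between arithmetic and geometric means. For example, $\rho(1)\approx1.131$ and $\rho(2)\approx1.607$.

**Theorem 4.** *Let $w>0$ be rational, and consider feasible instances with $(u_j-l_j)/b_j\le w$ for all $j\in S$.*

*(i) For rational $\epsilon\in(0,1]$, a $(1+\epsilon)\rho(w)$-approximate solution can be computed in time $\mathrm{poly}(L,W,\log(1/\epsilon))$.*

*(ii) For $1\le\alpha<\rho(w)$, no algorithm finds $\alpha$-approximate solutions in time $\mathrm{poly}(L,W)$ unless P = NP. This holds even with all $b_j=1$ and no resource constraints.*

## 6. Conclusion

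We have shown that constrained MNL pricing can be discretized with second-order relative error and an absolute constant. The resulting dependence $\epsilon^{-s/2}$ on the accuracy is optimal, and $\rho(w)$ is the exact limit of polynomial-time approximation. These are worst-case results for the static problem, and we have not tested the method numerically. It remains open whether the running time can be made polynomial in $\log W$, and whether comparable guarantees hold for the stochastic dynamic program.

## Appendix A. Missing Proofs

We use twice that a ball of radius $R$ in $\mathbb R^s$ has volume at most
$$(2\pi eR^2/s)^{s/2}.\tag{2}$$

### A.1. Proof of Lemma 1

The function $E=\widehat h-h$ is concave and nonnegative. For $r\in[p,q]$, it follows that
$$E(r)\le E(r)+E(p+q-r)\le2E\big(\tfrac{p+q}2\big)=h(p)+h(q)-2h\big(\tfrac{p+q}2\big).$$
By log-concavity, $h(\frac{p+q}2)\ge\sqrt{h(p)h(q)}$, which gives the claim. ∎

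### A.2. Proof of Lemma 2

Assume $s\ge1$. Start from the largest multiple $\mathbf x$ of the all-ones vector that lies in $\mathcal Q$. Its entries are at least $2^{-\mathrm{poly}(L)}$.

By linear programming, find a vertex $\mathbf y$ of $\mathcal Q$ maximizing $T=\sum_jy_j/x_j$. If $T\le2s$, stop. Otherwise replace $\mathbf x$ by $(s\mathbf x+\mathbf y)/(s+1)\in\mathcal Q$ and repeat. Each replacement multiplies $\prod_jx_j$ by
$$\Big(\frac s{s+1}\Big)^s\prod_{j\in S}\Big(1+\frac{y_j}{sx_j}\Big)\ge\frac{1+T/s}{e}>\frac3e>1.1.$$
The product never exceeds one, so there are polynomially many iterations. Vertices of $\mathcal Q$ have polynomial encoding length, and hence so do all iterates. ∎

### A.3. Proof of Lemma 3

For $s=0$ there is one cell per scale. For $s\ge1$, associate with $(\sigma_j,k_j)_{j\in S}$ the unit cube $\prod_j\sigma_j[k_j,k_j+1]$. These cubes have disjoint interiors. By (1), they lie in the ball of radius $\sqrt{3s}\,K+\sqrt s$ about the origin. By (2) and $K\ge2$, their number is at most
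$$\big(\sqrt{2\pi e}\,(\sqrt3K+1)\big)^s\le(10K)^s.$$

Now let $\mathbf r$ be feasible. Round $Z(\mathbf r)$ and $U(\mathbf r)$ up to powers of two, obtaining a scale $(z,\nu)$. For $j\in S$, choose $\sigma_j$ with $r_j\in J_j^{\sigma_j}$ and put $k_j=\lfloor K(h_j^{\sigma_j}(r_j))^{1/2}\rfloor$. Then $r_j\in I_{jk_j}^{\sigma_j}$.

Since $\mathbf A\ge\mathbf0$, the vector $(P_j(\mathbf r))_{j\in S}$ lies in $\mathcal Q$. Also $g_j(r_j)/z\le P_j(\mathbf r)$. Lemma 2 now gives
$$\sum_{j\in S}h_j^{\sigma_j}(r_j)\le\sum_{j\in S}\frac{P_j(\mathbf r)}{x_j}+\frac{sU(\mathbf r)}\nu\le3s,$$
which implies (1). ∎

### A.4. Proof of Proposition 1

For $j\notin S$, the price $r_j=a_j-b_j\ln y_j$ is convex in $y_j$, and $f_j=y_j(a_j-b_j\ln y_j)$ is concave. For $j\in S$, the function $\widehat g_j$ is affine and $\widehat f_j$ is concave on $I_j$. Thus $\widehat Z$ and the resource constraints are affine, $\widehat U$ is concave, and rows of type (R1) are convex. The bounds and segments define a box.

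Consider a row of type (R2) with negative entry $B_{ik}$, and put $\beta=|B_{ik}|b_k$. Then
$$\mathbf B_i\mathbf r-d_i=\beta\ln\frac{y_k}{G_i(\mathbf y)},\qquad G_i(\mathbf y)=e^{(d_i-\mathbf B_i\mathbf a)/\beta}\prod_{j\notin S,\ j\ne k}y_j^{B_{ij}b_j/\beta}.\tag{3}$$
The exponents are nonnegative and sum to at most one, so $G_i$ is concave. The row is equivalent to the convex inequality $y_k-G_i(\mathbf y)\le0$. ∎

### A.5. Proof of Lemma 4

For $j\in S$, apply Lemma 1 to $h_j^{\sigma_j}$ on $I_j$, where its square root varies by at most $1/K$. Taking chords is a linear operation, and $\widehat f_j=f_j$ when $\sigma_j=-$. For either sign we therefore have
$$\frac{\widehat g_j-g_j}{zx_j}+\frac{s(\widehat f_j-f_j)}\nu\le\theta.$$
Both terms are nonnegative. Hence $0\le\widehat g_j-g_j\le\theta zx_j$ and $0\le\widehat f_j-f_j\le\theta\nu/s$. Summing over $j\in S$ and using $\mathbf x\in\mathcal Q$ gives the three bounds. ∎

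### A.6. Proof of Theorem 1

The count follows from Lemma 3. Take the cell that this lemma provides for $\mathbf r^*$. At $\mathbf r^*$, Lemma 4 gives $\widehat Z\ge z/2$, $\widehat U\ge\nu/2$ and
$$\sum_jA_{ij}\widehat g_j\le c_iZ+\theta zc_i\le c_i(\widehat Z+\theta z).$$
So $\mathbf r^*$ is feasible for this cell. Since $z<2Z$,
$$\widehat F(\mathbf r^*)\ge\frac U{Z+\theta z}\ge\frac{F^*}{1+2\theta}.\tag{4}$$

Now take any feasible point of any [ASP(C)]. There $z\le2\widehat Z$ and $\nu\le2\widehat U$, so Lemma 4 gives
$$(1-2\theta)\widehat Z\le Z\le\widehat Z,\qquad U\ge(1-2\theta)\widehat U.$$
Consequently
$$F\ge(1-2\theta)\widehat F,\qquad\mathbf A_i\mathbf P\le\frac{c_i(\widehat Z+\theta z)}Z\le\frac{1+2\theta}{1-2\theta}\,c_i.\tag{5}$$
The objective value of $\widehat{\mathbf r}$ is at least the right-hand side of (4). Applying (5) to $\widehat{\mathbf r}$ and substituting $\theta=1/K^2$ completes the proof. ∎

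### A.7. Tools for Finite Precision

We use three standard results.

**(T1)** A convex function $\Psi$ on $[0,1]^n$, with a known $\ell_1$-Lipschitz constant $\Lambda$ and an oracle evaluating it to any requested accuracy, can be minimized to within $\tau$ in oracle time polynomial in $n$, $\log\Lambda$ and $\log(1/\tau)$. This is Theorem 4.3.13 of Grötschel et al. (1988), applied to the convex extension $\Psi(\bar{\mathbf t})+\Lambda\|\mathbf t-\bar{\mathbf t}\|_1$, where $\bar{\mathbf t}$ is the point of the cube nearest to $\mathbf t$.

**(T2)** Suppose a nonempty polyhedron in $\mathbb R^n$ is defined by rational inequalities, each of encoding length at most $L$. A point violating each inequality by at most $\tau$ is within $\ell_\infty$-distance $2^{\mathrm{poly}(n,L)}\tau$ of the polyhedron (Schrijver 1986, Theorem 10.5, with Cramer's rule).

**(T3)** Linear programs over such a polyhedron can be solved in time $\mathrm{poly}(n,L)$ given a separation oracle (Grötschel et al. 1988, Theorem 6.4.9).

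### A.8. Proof of Theorem 2

Take $K=\lceil4/\sqrt\epsilon\rceil\le5/\sqrt\epsilon$. The ratio in Theorem 1 is then at most $1+2\epsilon/7$. Below, $\Pi$ denotes a polynomial in $L$ and $W$ that may change from line to line, and $\tau$ is a tolerance fixed in Step 3. Steps 1–3 assume $\mathbf l\ne\mathbf0$ and produce a $(1+\epsilon/2)$-approximate solution.

*Step 1: the feasibility test.* Delete the rows of type (R2) that hold on all of $[\mathbf l,\mathbf u]$. Since $\mathcal P\ne\emptyset$, each remaining one is tight somewhere in this box. At such a point $G_i=y_k\le e^W$, so (3) gives $G_i\le e^{3W}$ on the whole box.

Fix a cell, and parametrize the range of each mixed variable affinely by $t_j\in[0,1]$. A chord is then a convex combination of two function values, with weights $t_j$ and $1-t_j$. Since $(\ln h_j^\pm)'\le-1/(2b_j)$, bisection locates each breakpoint to any number of bits in polynomial time.

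Let $\Psi_\delta(\mathbf t)$ be the maximum of the left-hand sides of the convex inequalities of Proposition 1, each written as "$\le0$". It is convex and can be evaluated to any number of bits in polynomial time. For the rows of type (R1), one oracle call at a rational approximation of the prices suffices. All weights lie in $[e^{-W},e^W]$, so $\Psi_\delta$ and its Lipschitz constant are bounded by $2^\Pi$.

By (T1), find $\mathbf t$ with $\Psi_\delta(\mathbf t)\le\min\Psi_\delta+\tau$, and evaluate $\Psi_\delta(\mathbf t)$ to within $\tau$. *Accept* $\delta$ if the result is at most $2\tau$. If the system is feasible, $\delta$ is accepted. If $\delta$ is accepted, then $\Psi_\delta(\mathbf t)\le3\tau$.

*Step 2: bisection.* Enumerate the cells lexicographically, which takes polynomial time per cell. Discard a cell if $\delta=0$ is rejected. Otherwise bisect until the interval has length at most $\tau$, raising its lower end on acceptance and lowering its upper end on rejection.

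In the cell of $\mathbf r^*$, every $\delta\le\delta^*:=F^*/(1+2\theta)$ is accepted, by (4). The largest accepted value over all cells is therefore at least $\delta^*-\tau$. Let $\mathbf r'$ be the corresponding price vector.

We have $z,\widehat Z\ge1$ and $\nu,c_i,F^*\ge2^{-\Pi}$. Additive errors of $3\tau$ are thus relative errors of at most $\tau'=2^\Pi\tau$. At $\mathbf r'$,
$$\widehat Z\ge(1-\tau')\frac z2,\qquad\widehat U\ge(1-\tau')\frac\nu2,\qquad\widehat F\ge(1-\tau')\delta^*,$$
$$\sum_jA_{ij}\widehat g_j\le(1+\tau')c_i(\widehat Z+\theta z).$$
For small $\tau'$, the derivation of (5) gives both inequalities of Theorem 1 for $\mathbf r'$, up to a factor $1+O(\tau')$.

*Step 3: exact price feasibility.* The vector $\mathbf r'$ lies in $[\mathbf l,\mathbf u]$ and violates rows of type (R1) by at most $3\tau$. By (3), it violates a row of type (R2) by at most $-\beta\ln(1-3\tau e^W)\le2^\Pi\tau$.

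Approximate $\mathbf r'$ within $\tau$ by a rational vector. Using (T3), return a point of $\mathcal P$ nearest to that vector in $\ell_\infty$. By (T2), each price moves by at most $\xi=2^\Pi\tau$. Each $P_j$ then changes by a factor of at most $\exp(2\xi/\min_jb_j)$, and $F$ changes by at most this factor and an additive $\xi$. Since $F^*\ge2^{-\Pi}$, taking $\tau=\epsilon2^{-\Pi}$ with $\Pi$ large enough gives a $(1+\epsilon/2)$-approximate solution. The work per cell is polynomial in $L$, $W$ and $\log(1/\epsilon)$.

*Step 4: the case $\mathbf l=\mathbf0$.* Linear programming either shows that $\mathcal P=\{\mathbf0\}$, in which case we return $\mathbf0$, or finds $\mathbf r^0\in\mathcal P$ with some $r_k^0>0$. Put $\lambda=\epsilon/(40W)$ and $\mathbf r''=(1-\lambda)\mathbf r^*+\lambda\mathbf r^0$.

Passing from $\mathbf r^*$ to $\mathbf r''$ changes each utility by at most $\epsilon/20$, and so each $P_j$ by a factor of at most $e^{\epsilon/10}$. Also $\mathbf r''\ge(1-\lambda)\mathbf r^*$. Hence $\mathbf r''$ is $(1+\epsilon/3)$-approximate.

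Apply Steps 1–3 to the instance with $l_k=\lambda r_k^0$ and capacities $(1+\epsilon/3)\mathbf c$, for which $\mathbf r''$ is feasible. The overall ratio is $(1+\epsilon/3)(1+\epsilon/2)\le1+\epsilon$. ∎

### A.9. Proof of Theorem 3

*A common construction.* There are $M$ blocks. Block $\beta$ has $D$ main products, with prices $\mathbf r_\beta\in[3,4]^D$, and one auxiliary product, with price $v_\beta\in[0,2D]$. Thus $n=M(D+1)$. Let $S$ consist of the $s=MD$ main products.

Put $\Lambda=\lceil\ln(2n/\epsilon)\rceil$. Main products have $b_j=1$, auxiliary products have $b_j=4D/\epsilon$, and all have $a_j=-\Lambda b_j$. Then $W\le\Lambda+4$. Define
$$\phi(r)=re^{-r},\qquad\Phi(\mathbf r)=\sum_{j=1}^D\phi(r_j),\qquad V=\sum_\beta\big(v_\beta+\Phi(\mathbf r_\beta)\big).$$
We have $1\le Z\le1+\epsilon/2$, and the auxiliary weights lie between $(1-\epsilon/2)e^{-\Lambda}$ and $e^{-\Lambda}$. Hence $(1-\epsilon)V\le e^\Lambda F\le V$. Every $(1+\epsilon)$-approximate solution therefore satisfies
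$$V\ge(1-2\epsilon)\max_{\mathcal P}V.\tag{6}$$

On $[3,4]$ we have $0<\phi<1/6$ and $1/30\le\phi''\le1/20$. If $T_{\mathbf q}$ is the tangent to $\Phi$ at $\mathbf q$, then for $\mathbf r,\mathbf q\in[3,4]^D$,
$$\frac{\|\mathbf r-\mathbf q\|^2}{60}\le\Phi(\mathbf r)-T_{\mathbf q}(\mathbf r)\le\frac{\|\mathbf r-\mathbf q\|^2}{40}.\tag{7}$$

To impose an affine inequality $\ell\le0$ *with tolerance $\xi$* means to impose $\tilde\ell\le0$, where $\tilde\ell$ is a rational rounding of $\ell$ with $\ell-\xi\le\tilde\ell\le\ell$ on the box. The coefficients of the $v_\beta$ will be $0$ or $1$ and are left unchanged. All rows are then of type (R1).

*Part (i).* Take $M=1$ and $D=s$. Let $\mathcal G\subset[3,4]^s$ be a finite rational grid with a point within $\sqrt{\epsilon s}$ of every point of the cube. Define $\mathcal P_0$ by imposing
$$v+T_{\mathbf q}(\mathbf r)\le s\qquad\forall\mathbf q\in\mathcal G$$
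with tolerance $\epsilon s/2$. Applying (7) at a nearest grid point shows that $V\le(1+\epsilon)s$ on $\mathcal P_0$.

Put $\Delta=\sqrt{360\epsilon s}$. Let $\mathcal N$ be a maximal subset of the cube with pairwise distances at least $2\Delta$. The balls of radius $2\Delta$ about its points cover the cube, so (2) gives
$$|\mathcal N|\ge(2880\pi e\epsilon)^{-s/2}\ge(160\sqrt\epsilon)^{-s}.$$

For $\mathbf p\in\mathcal N$, obtain $\mathcal P_{\mathbf p}$ by deleting the rows with $\|\mathbf q-\mathbf p\|<\Delta$. Each row is deleted for at most one $\mathbf p$. By (7), $\mathcal P_{\mathbf p}$ contains the point $\mathbf r=\mathbf p$, $v=(1+6\epsilon)s-\Phi(\mathbf p)$. By (6), every approximate solution for $\mathcal P_{\mathbf p}$ has
$$V\ge(1-2\epsilon)(1+6\epsilon)s>(1+\epsilon)s,$$
and so lies outside $\mathcal P_0$.

Give all these instances the same bound on the row length, and let the oracle break ties by a fixed order on $\mathcal G$. Run the algorithm on $\mathcal P_0$ and on $\mathcal P_{\mathbf p}$ with the same random bits. The runs coincide unless the first receives a row deleted in $\mathcal P_{\mathbf p}$. The output lies in $\mathcal P_0$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. The first run therefore receives such a row with probability at least $1/3$. Summing over $\mathbf p$ shows that it makes at least $|\mathcal N|/3$ queries in expectation.

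*Part (ii).* Suppose such an algorithm exists, and fix $k$. Choose the constants $D=\lceil1/\gamma\rceil$ and $M=\lceil2\kappa k/\gamma\rceil$.

Given a $k$-CNF formula on $N$ variables, assign at most $\lceil N/s\rceil$ variables to each main product. Put $H=2^{\lceil N/s\rceil}$ and $\Delta=1/(H-1)$. For each main product, map the $H$ prices $3,3+\Delta,\dots,4$ onto the assignments of its variables.

Let $\widehat\Phi$ be the sum, over the $D$ coordinates, of the piece-wise linear interpolants of $\phi$ on this grid. It is a maximum of at most $H^D$ affine functions. If $\mathbf q$ is a grid point nearest to $\mathbf r$, then $\phi''\ge1/30$ gives
$$\widehat\Phi(\mathbf r)-\Phi(\mathbf r)\ge\|\mathbf r-\mathbf q\|^2/60.\tag{8}$$

Impose the following rows with tolerance $\xi=\Delta^2/(600(M+1))$.

- **(a)** For every block, impose $v_\beta+\widehat\Phi(\mathbf r_\beta)\le D$, with one row for each affine piece.
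- **(b)** For every clause, let $I$ be the set of blocks containing its variables. For every tuple of grid points $(\mathbf q_\beta)_{\beta\in I}$ that falsifies the clause, impose
$$\sum_{\beta\in I}\big(v_\beta+T_{\mathbf q_\beta}(\mathbf r_\beta)-D\big)\le-\Delta^2/60.$$

Setting all $v_\beta=0$ satisfies these rows, so the instance is feasible. Given a satisfying assignment, choose corresponding grid prices and put $v_\beta=D-\Phi(\mathbf r_\beta)$. This point has $V=s$. It satisfies (a), and it satisfies (b) by (7), because it differs from each falsifying tuple by at least $\Delta$ in some coordinate.

Conversely, consider a feasible point whose nearest grid points $\mathbf q_\beta$ falsify a clause. Put $E_\beta=D-v_\beta-\Phi(\mathbf r_\beta)+\xi$. By (a) and (8), $E_\beta\ge\|\mathbf r_\beta-\mathbf q_\beta\|^2/60\ge0$. By (7),
$$D-v_\beta-T_{\mathbf q_\beta}(\mathbf r_\beta)\le\tfrac52E_\beta.$$
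Row (b) now gives $\frac52\sum_\beta E_\beta\ge\Delta^2/60-\xi$. Hence
$$s-V=\sum_\beta E_\beta-M\xi\ge\frac{\Delta^2}{150}-(M+1)\xi=\frac{\Delta^2}{200}.$$

Take $\epsilon=\Delta^2/(500s)$. If the formula is satisfiable, (6) shows that the algorithm returns a point with $s-V\le\Delta^2/250$. Rounding this point to the grid yields a satisfying assignment. Checking the rounded assignment therefore decides satisfiability.

Finally, $n=s(1+1/D)$ is a constant, $1/\epsilon=O(2^{2N/s})$, and $(1-2\gamma)(1+1/D)\le1-\gamma$. The size of the instance and the time to construct it are at most $H^{Dk}\mathrm{poly}(N)=2^{kN/M}\mathrm{poly}(N)$. The total time is at most
$$2^{(1-\gamma)N+\kappa kN/M}\mathrm{poly}(N)\le2^{(1-\gamma/2)N}\mathrm{poly}(N).$$
Since $k$ was arbitrary, this contradicts SETH. ∎

### A.10. Proof of Theorem 4

*Part (i).* For $j\in S$, let $\widehat g_j$ be the chord of $g_j$ on $[l_j,u_j]$. For $j\notin S$, put $\widehat g_j=g_j$. The chord on $[l_j,u_j]$ lies below the chord on $[l_j,l_j+wb_j]$, so
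$$g_j\le\widehat g_j\le\rho(w)g_j.$$
With $\widehat Z=1+\sum_j\widehat g_j$ and $\delta\ge0$, consider the system
$$\mathbf r\in\mathcal P,\qquad\sum_jr_j\widehat g_j(r_j)\ge\delta Z(\mathbf r),\qquad\sum_jA_{ij}g_j(r_j)\le c_i\widehat Z(\mathbf r)\quad\forall i\in[m].$$
For $j\in S$, the function $\widehat g_j$ is affine and nonincreasing, so $r_j\widehat g_j(r_j)$ is concave, while $g_j$ is convex. Together with Section A.4, this shows that the system is convex in the mixed variables.

The point $\mathbf r^*$ satisfies the system for every $\delta\le F^*$. Every solution has $F\ge\delta/\rho(w)$ and $\mathbf{AP}\le\rho(w)\mathbf c$. Now apply the test, bisection and rounding of Section A.8, with the whole box as the only cell and $\delta^*=F^*$. As there, the numerical errors are relative errors of at most $2^\Pi\tau$, since $Z\ge1$ and $c_i,F^*\ge2^{-\Pi}$. Step 4 only narrows a price range, so it applies as well. The additional loss is a factor of at most $1+\epsilon$.

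*Part (ii).* We use the hardness of label cover (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). For every $\zeta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following holds. The input is a biregular bipartite graph on $(\mathcal V,\mathcal V')$ with a map $\psi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $e=(v,v')$ if $\psi_e$ sends the label of $v$ to that of $v'$. It is NP-hard to distinguish instances where some labeling satisfies all edges from those where none satisfies more than a fraction $\zeta$.

Choose integers $0<t_1<t_2$ such that $t=t_1/t_2$ satisfies
$$(1-t+te^{-w})e^{tw}>\alpha.\tag{9}$$
Let $\zeta$ be a small rational constant. Introduce probability vectors $\mu_v$ on $\Sigma$ for $v\in\mathcal V$, and $\mu_{v'}$ on $\Sigma'$ for $v'\in\mathcal V'$. For every edge $e=(v,v')$ and every $\sigma'\in\Sigma'$, impose
$$\mu_{v'}(\sigma')=\sum_{\sigma:\ \psi_e(\sigma)=\sigma'}\mu_v(\sigma).$$
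For every $v'\in\mathcal V'$ and every map $\chi:\Sigma'\to[t_2]$, add a variable
$$X_{v',\chi}=\sum_{\sigma':\ \chi(\sigma')\le t_1}\mu_{v'}(\sigma').$$
This is a linear system of polynomial size, with all variables in $[0,1]$. Let $n$ be the number of variables and $n_1$ the number of $X$-variables. Let $E$ be the average of $e^{-wX_{v',\chi}}$ over the latter.

If a labeling satisfies all edges, its point masses give a solution with $E=1-t+te^{-w}$. In particular, an infeasible system identifies a negative instance, so we may assume feasibility.

Now consider any solution in a negative instance. Give each $v'$ a most likely label under $\mu_{v'}$, and draw the label of each $v$ from $\mu_v$. An edge $(v,v')$ is satisfied with probability $\|\mu_{v'}\|_\infty$. By regularity, the average of $\|\mu_{v'}\|_\infty$ over $\mathcal V'$ is at most $\zeta$.

For uniformly random $\chi$, the variable $X_{v',\chi}$ has mean $t$ and variance $t(1-t)\|\mu_{v'}\|^2\le\|\mu_{v'}\|_\infty/4$. The second derivative of $e^{-wX}$ is at most $w^2$ on $[0,1]$. Taylor's theorem at $t$ therefore gives
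$$E\le e^{-wt}+w^2\zeta/8.$$

It remains to express $E$ as a revenue. Put $R=w/\zeta$ and $\Lambda=\lceil\ln(n/\zeta)\rceil$. Represent each variable $Y$ by a product with price $R+wY\in[R,R+w]$ and $b_j=1$, so that the linear system becomes a set of price constraints. Take $S=[n]$. Set $a_j=R-\Lambda$ for the $X$-variables and $a_j=R-2\Lambda$ for the others. Then $W=O(\log n)$.

The $X$-products have total weight $n_1e^{-\Lambda}E$, and the others have total weight at most $\zeta e^{-\Lambda}$. Moreover, $1\le Z\le1+\zeta$, and all prices lie in $[R,(1+\zeta)R]$. Thus
$$\frac E{1+\zeta}\le\frac F{Rn_1e^{-\Lambda}}\le(1+\zeta)(E+\zeta).$$
The resulting lower bound on $F^*$ for positive instances and upper bound for negative instances have ratio
$$\frac{1-t+te^{-w}}{(1+\zeta)^2\,(e^{-wt}+w^2\zeta/8+\zeta)}.$$
By (9), this exceeds $\alpha$ when $\zeta$ is small enough. Evaluating the revenue of an $\alpha$-approximate solution to a fixed relative accuracy then distinguishes the two cases. ∎
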